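# Spectral Super-resolution With Probabilistic Priors by an Exact Semidefinite Program of Nearly Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic prior on the frequencies of a spectrally sparse signal can be imposed through an atomic norm that gives a weight to each of $p$ subbands. For a signal of length $n$, the known exact semidefinite program for this norm has two Gram matrices per subband and total size $2np$. We show that the product is not necessary. For arbitrary real weights and band edges, we construct an exact program of size $O((n+p\log\kappa)\log\kappa\log p)$, where $1/\kappa$ bounds from below the widths of the subbands and the gaps between distinct squared weights. The weights are carried by auxiliary channels, each of which adds a single row to a matrix inequality. We also prove that every nonconstant prior requires size at least $2n$. The construction is therefore optimal up to logarithmic factors when $p\le n$.

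## I. Introduction

Atomic norm minimization recovers the continuous-valued frequencies of an undersampled signal by semidefinite programming [1], [2]. In many applications, earlier measurements also indicate where the frequencies are likely to lie. Mishra, Cho, Kruger and Xu [3] showed how to use such a *probabilistic prior*. They divide the frequency domain into $p$ subbands, weight the likely subbands lightly, and minimize the resulting *weighted atomic norm*. In the dual problem, a polynomial with $n$ coefficients must stay below a staircase with $p$ steps. They express this constraint exactly by linear matrix inequalities (LMIs).

The cost grows quickly with the detail of the prior. Without a prior, one LMI of order $n+1$ suffices. With a prior, each subband receives LMIs of orders $n+1$ and $n-1$. A histogram with one bin per Fourier cell thus leads to a program of size $2n^2$. Does every weight really need a Gram matrix of its own? It might seem so, because the dual polynomial can touch the staircase anywhere, and its slack is a different polynomial on each step.

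In this paper, we show that it does not. Theorem V.1 gives an exact program whose size is $n+p$ up to logarithmic factors. For a histogram with $n$ bins and weights of $O(\log n)$ bits, the size falls from $2n^2$ to $O(n\log^2 n)$, against a lower bound of $2n$. The feasible dual polynomials are unchanged, and so are the recovered frequencies.

The idea is to raise all steps to a common height. Each step receives a few auxiliary rational functions whose average is one. At every frequency, one of them has modulus at least one, and it uses up the room that was added to its step. Many steps can then share one Gram matrix. The main work is to prove that this sharing loses nothing, even where the dual polynomial touches the staircase.

The exact formulations of staircase constraints known to us treat each step separately. This is so in [3] and in filter design with spectral masks [4], [5]. The multiband formulations of Yang and Xie [6] and of Nie and Zhang [7] also proceed band by band. For *one* inequality on several intervals, joint certificates are available [8]–[10]. In particular, Jindal and Zalar [10] reduce several intervals to one by a symmetric matrix pencil. We use their pencil and multiplier in Proposition III.1, for which we claim no novelty. That tool merges subbands of equal weight, but gives no saving when the weights are distinct.

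Several other ingredients are borrowed. That a channel costs one row is familiar from the multichannel atomic norm [11]. Binary labels are used to shorten disjunctive formulations in integer programming [12]. Our approximation step uses Hermite's contour formula for interpolation with preassigned poles [13]. The lower bounds apply the face-chain and transcendence-degree methods [14], [15].

## II. Problem Formulation

Let $n,p\ge2$ and $a(f)=(e^{i2\pi fl})_{l=0}^{n-1}$, where $f\in\mathbb R/\mathbb Z$. The signal $x=\sum_j c_ja(f_j)$ is observed on $\mathcal M\subseteq\mathcal N=\{0,\dots,n-1\}$. We identify $f$ with the point $z=e^{-i2\pi f}$ of the unit circle. A trigonometric polynomial of degree at most $N$ is a combination of $z^{-N},\dots,z^N$. It is *causal* if it has no negative powers. All arcs are closed and have positive length.

A probabilistic prior consists of arcs $\mathcal B_1,\dots,\mathcal B_p$ that cover the circle and have disjoint interiors, together with weights $w_k$, scaled to lie in $(0,1]$. The weighted atomic norm has unit ball
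$$\mathcal K_w=\operatorname{conv}\{e^{i\phi}a(f)/w_k:\ \phi\in\mathbb R,\ f\in\mathcal B_k,\ 1\le k\le p\}.$$
With $Q=\sum_{l=0}^{n-1}q_lz^l$, the dual ball is
$$\mathcal Q_w=\{q\in\mathbb C^n:\ |Q|\le w_k\text{ on }\mathcal B_k\text{ for all }k\}.$$
The frequencies are located from a solution of the dual problem [3]
$$\text{maximize }\operatorname{Re}\langle q_{\mathcal M},x_{\mathcal M}\rangle\quad\text{subject to}\quad q_{\mathcal N\setminus\mathcal M}=0,\quad q\in\mathcal Q_w.\tag{II.1}$$

The *mask* $\mu$ is the function equal to $w_k^2$ in the interior of $\mathcal B_k$. Let $\Delta$ be the smallest width of a subband. Let $\kappa$ be the least number such that $\Delta\ge1/\kappa$ and any two distinct values of $\mu$ differ by at least $1/\kappa$. Then $\kappa\ge p$. Equal weights are allowed. If the edges and weights are given with $B$ binary digits, then $\log_2\kappa\le2B$.

**Definition II.1.** A compact convex set has a *semidefinite representation of size* $\sigma$ if it is an affine image of an affine section of the cone of $\sigma\times\sigma$ Hermitian positive semidefinite matrices.

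A description by LMIs, linear equations and auxiliary variables gives a representation whose size is the sum of the orders of the LMIs. A compact convex set with the origin in its interior has the same minimum size as its polar [16]. Our bounds for $\mathcal Q_w$ therefore hold for $\mathcal K_w$ as well.

## III. Probabilistic Priors

### A. Gram Matrix Parametrization

For a Hermitian matrix $G$ of order $N$, put $\mathcal G(G)=\sum_{l,l'}G_{ll'}z^{l-l'}$. By the Fejér–Riesz theorem, the nonnegative trigonometric polynomials of degree less than $N$ are exactly the $\mathcal G(G)$ with $G\succeq0$.

We also use the matrix form of that theorem [9, Theorem 1.1]: a matrix polynomial that is positive semidefinite on $\mathbb R$ equals $\Phi(u)^*\Phi(u)$ there, for some matrix polynomial $\Phi$. The next proposition adapts the pencil of [10] to the circle. We include a proof because we need the degrees.

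**Proposition III.1.** *Let $E$ be a union of $d$ disjoint arcs that is not the whole circle. There are real trigonometric polynomials $W>0$ and $D$, of degrees at most $d-1$ and $d$, with the following property for every $N\ge1$. A real trigonometric polynomial $R$ of degree at most $N$ is nonnegative on $E$ if and only if*
$$WR=\mathcal G(G_1)+D\,\mathcal G(G_2)\tag{III.1}$$
*for some $G_1\succeq0$ of order $N+d$ and $G_2\succeq0$ of order $N$.*

*Proof of Proposition III.1.* Rotate the circle so that one arc ends at $f=1$, and put $\xi=-\cot\pi f$. Then $R=\tilde R(\xi)/(1+\xi^2)^N$, and this identifies real trigonometric polynomials of degree at most $N$ with real polynomials of degree at most $2N$. In increasing order, the arcs become
$$[\alpha_1,\beta_1],\ \dots,\ [\alpha_{d-1},\beta_{d-1}],\ [\alpha_d,\infty).$$
Let $U=\prod_k(\xi-\alpha_k)$ and $V=\prod_k(\xi-\beta_k)$, so that these intervals form the set $\{UV\ge0\}$. Since the zeros interlace,
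$$\frac UV=\xi-\eta_0-\sum_{k=1}^{d-1}\frac{\eta_k^2}{\xi-\beta_k}$$
with $\eta_0$ real and $\eta_1,\dots,\eta_{d-1}>0$. With $\eta=(\eta_1,\dots,\eta_{d-1})^T$, define
$$M(y)=\begin{bmatrix}\operatorname{diag}(\beta_k)&\eta\\ \eta^T&\eta_0+y\end{bmatrix},\qquad v(\xi)=V(\xi)\Big(\frac{\eta_1}{\xi-\beta_1},\dots,\frac{\eta_{d-1}}{\xi-\beta_{d-1}},1\Big)^T.$$
The vector $v$ is a polynomial of degree $d-1$ with no real zero. Direct computation gives
$$\det(\xi I-M(y))=U-yV,\qquad M(U/V)\,v=\xi v.$$
Set $W=\|v\|^2/(1+\xi^2)^{d-1}$ and $D=UV/(1+\xi^2)^d$. Then $W>0$, and $D\ge0$ on $E$, so (III.1) implies $R\ge0$ on $E$.

Conversely, let $R\ge0$ on $E$. For $y\ge0$, each eigenvalue of $M(y)$ satisfies $UV=yV^2\ge0$. Hence $\tilde R(M(u^2))\succeq0$ for real $u$, and this matrix factors as $\Phi(u)^*\Phi(u)$. Write $\Phi(u)=\Phi_1(u^2)+u\Phi_2(u^2)$ and average over $\pm u$. We obtain the polynomial identity
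$$\tilde R(M(y))=\Phi_1(y)^*\Phi_1(y)+y\,\Phi_2(y)^*\Phi_2(y).$$
Substituting $y=U/V$ and evaluating on $v$ gives
$$\|v\|^2\tilde R=\|F_1\|^2+UV\|F_2\|^2,\qquad F_1=\Phi_1(U/V)v,\quad F_2=\Phi_2(U/V)v/V.$$

The rational vectors $F_1,F_2$ can have finite poles only at the $\beta_k$. As $\xi$ increases to $\beta_k$, the left side is bounded and both terms on the right are nonnegative. Since $UV$ has a simple zero at $\beta_k$, neither vector has a pole there. The same comparison as $\xi\to+\infty$ gives $\deg F_1\le N+d-1$ and $\deg F_2\le N-1$. Division by $(1+\xi^2)^{N+d-1}$ yields (III.1). ∎

Write $W=|\omega|^2$, with $\omega$ causal of degree at most $d-1$.

**Corollary III.2.** *Let $E$ and $R$ be as above, and let $X_1,\dots,X_L$ be causal of degree at most $N$. Let the columns of $\mathbf X$ be the coefficient vectors of $\omega X_1,\dots,\omega X_L$. Then $\sum_l|X_l|^2\le R$ on $E$ if and only if there are $G_1,G_2$ with*
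$$WR=\mathcal G(G_1)+D\,\mathcal G(G_2),\qquad\begin{bmatrix}G_1&\mathbf X\\ \mathbf X^*&I_L\end{bmatrix}\succeq0,\qquad G_2\succeq0.\tag{III.2}$$
*These conditions are jointly affine in $R$, the $X_l$ and the Gram matrices. Their size is $2N+d+L$.*

*Proof of Corollary III.2.* The first LMI says that $G_1-\mathbf X\mathbf X^*\succeq0$. Also $\mathcal G(\mathbf X\mathbf X^*)=W\sum_l|X_l|^2$. Apply Proposition III.1 to $R-\sum_l|X_l|^2$. ∎

### B. Grouping the Subbands

We now cut the mask into pieces, each of which lies close to a strictly lower step. The lower step will limit the number of times that a feasible polynomial can touch the piece.

The *cells of level $h$* are the arcs $[k2^{-h},(k+1)2^{-h}]$, with index $0\le k<2^h$. For a cell $I$, let $\mu(I)$ be the least value of the mask in its interior. Let $E(I,\gamma)$ be the closure of $\{f\in\operatorname{int}I:\mu(f)=\gamma\}$. A *group* is a set $E(I,\gamma)$ together with its *height* $\gamma$. Put $H=\max(7,\lceil\log_2(1/\Delta)\rceil)$.

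> **Algorithm III.1: Grouping**
>
> 1. For each of the 128 cells $I$ of level 7, form the *root group* $E(I,\mu(I))$.
> 2. Let $I$ have level $7\le h<H$. If its halves $I',I''$ satisfy $\mu(I')<\mu(I'')$, attach the group $E(I'',\mu(I''))$ to $I$.
> 3. A cell $I$ of level $H$ has at most one band edge in its interior. If the mask takes two values $\gamma'<\gamma$ there, attach the group $E(I,\gamma)$ to $I$.
> 4. Put two attached groups in the same *family* if the cells to which they are attached have the same level and the same index modulo 512.

**Proposition III.3.** *A continuous real function $T$ satisfies $T\le\mu$ if and only if, on every group, it is at most the height of that group.*

*Moreover, consider a family of level $h$, with groups $E_0,\dots,E_{r-1}$ and heights $\gamma_0,\dots,\gamma_{r-1}$. Put $\ell=2\pi2^{-h}$. Then $r\le p$, $r\ell\le1/20$, and the groups consist of at most $2p$ arcs in all. There are points $z_j$ of the unit circle such that*
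$$|z-z_j|\le\ell\ \text{ on }E_j,\qquad|z_j-z_k|\ge200\ell\ \ (j\ne k),\qquad\mu(z_j)\le\gamma_j-1/\kappa.\tag{III.3}$$

*Proof of Proposition III.3.* By continuity, the first claim follows if almost every $f$ lies in a group of height $\mu(f)$. Let $f$ be neither a band edge nor a cell endpoint, and let $I_7\supset\dots\supset I_H$ be the cells containing it. The numbers $\mu(I_h)$ are nondecreasing and at most $\mu(f)$.

If $\mu(I_H)<\mu(f)$, step 3 gives the required group. Otherwise take the first $h$ with $\mu(I_h)=\mu(f)$. The group is given by step 1 if $h=7$, and by step 2 applied to $I_{h-1}$ if $h>7$.

A cell with an attached group contains that group and a point where the mask is strictly lower. Take this point as $z_j$. Such a cell has a band edge in its interior, so $r\le p$. If it has $e\ge1$ edges in its interior, its group has at most $e+1\le2e$ arcs.

Two cells of one family are separated by at least 511 cells in each direction. Thus $|z_j-z_k|\ge(2/\pi)511\ell\ge200\ell$. Finally, $r\le\max(1,2^{h-9})$ gives $r\ell\le2\pi/128<1/20$. ∎

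### C. SDP Formulation

For each family, define the integers
$$t=\max(1,\lceil\log_2r\rceil),\qquad\nu=\lceil12n\ell+\log_2\kappa\rceil,\qquad\tau=3\nu+t,$$
and the polynomials
$$u_j(z)=\frac{z/z_j-1}{\ell},\qquad\Lambda(z)=\prod_{j=0}^{r-1}\big(u_j(z)^2-64\big)^\tau.$$
The polynomial $\Lambda$ depends only on $n$ and the prior. Its zeros are $z_j(1\pm8\ell)$, so none lies on the unit circle.

Write each label $j\in\{0,\dots,r-1\}$ with $t$ binary digits. For each position $b\in\{1,\dots,t\}$, the value of the $b$th digit splits the labels into two sets, which we call the *$b$-halves*. Empty halves are ignored. For each $j$ and $b$, introduce a variable causal polynomial $X_{jb}$ of degree at most $2\tau r$. These are the auxiliary channels.

> **Maximize** $\operatorname{Re}\langle q_{\mathcal M},x_{\mathcal M}\rangle$ **subject to** $q_{\mathcal N\setminus\mathcal M}=0$,
> $$T=\mathcal G(G_0),\qquad\begin{bmatrix}G_0&q\\q^*&1\end{bmatrix}\succeq0,\tag{III.4}$$
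> $$T\le\gamma\ \text{ on }E,\quad\text{for each root group }E\text{ of height }\gamma,\tag{III.5}$$
> **and, for each family,**
> $$\frac1t\sum_{b=1}^tX_{jb}=\Lambda\quad\text{for each }j,\tag{III.6}$$
> $$\sum_{j\in\mathcal J}(1-\gamma_j)|X_{jb}|^2\le(1-T)|\Lambda|^2\ \text{ on }\bigcup_{j\in\mathcal J}E_j,\quad\text{for each }b\text{ and each }b\text{-half }\mathcal J.\tag{III.7}$$

Each instance of (III.5) and (III.7) is written in the form (III.2), with the factors $\sqrt{1-\gamma_j}$ absorbed into the channels. The result is a semidefinite program. A family with $r$ different heights uses at most $2t$ pairs of Gram matrices.

## IV. Block Priors and Known Poles

The other two kinds of prior knowledge in [3] need no auxiliary channels.

A *block prior* confines the frequencies to a proper subset $\mathcal B$ of the circle consisting of $p$ disjoint arcs. Its dual constraint is $|Q|\le1$ on $\mathcal B$. Corollary III.2, with $R=1$, $N=n-1$ and $L=1$, represents this constraint with size $2n+p-1$.

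A *known pole* $f_j$ is an atom whose coefficient is not penalized. It adds the equation $Q(f_j)=0$ to the dual problem. Known poles can therefore be combined with either prior at no cost in size.

## V. Performance Analysis

We first prove that the program of Section III is exact and bound its size. We then compare it with all other semidefinite representations.

**Theorem V.1.** *A vector $q$ belongs to $\mathcal Q_w$ if and only if it extends to a solution of (III.4)–(III.7). This system consists of $O(\log\kappa\log p)$ LMIs, each of order $O(n+p\log\kappa)$. Its size is*
$$O\big((n+p\log\kappa)\log\kappa\,\log p\big).$$
*If the subbands have equal width, its size is $O((n\log p+p\log\kappa)\log p)$. The implied constants are absolute.*

*Proof of Theorem V.1.* Suppose that (III.4)–(III.7) hold, and let $z$ lie in the group $E_j$ of some family. By (III.6), there is a position $b$ with $|X_{jb}(z)|\ge|\Lambda(z)|>0$. Apply (III.7) to the $b$-half containing $j$, and discard the other terms of the sum. This gives $1-\gamma_j\le1-T(z)$, that is, $T(z)\le\gamma_j$. By (III.5) and Proposition III.3, $T\le\mu$. Since (III.4) implies $|Q|^2\le T$, we conclude that $q\in\mathcal Q_w$.

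Conversely, let $q\in\mathcal Q_w$, and take $G_0=qq^*$ and $T=|Q|^2$. Then $0\le T\le\mu$, and (III.4) and (III.5) hold. Fix a family and write $g_k=\gamma_k-T$, so that $0\le g_k\le1$ on $E_k$. Proposition V.2 below supplies rational functions $S_0,\dots,S_{r-1}$ such that each $\Lambda S_j$ is causal of degree at most $2\tau r$, and
$$|S_j-\delta_{jk}|\le\frac{g_k}{3r^3}\quad\text{on }E_k,\quad\text{for all }j,k.\tag{V.1}$$

For $k\ne j$, let $\theta_{jbk}=t-1$ if $b$ is the first position at which the digits of $j$ and $k$ differ. Let $\theta_{jbk}=-1$ otherwise. Define
$$P_{jb}=1+\sum_{k\ne j}\theta_{jbk}S_k,\qquad X_{jb}=\Lambda P_{jb}.$$
Since $\sum_b\theta_{jbk}=0$, equation (III.6) holds.

Let $j$ and $k$ lie in the same $b$-half $\mathcal J$. If $j\ne k$, their $b$th digits agree, so $\theta_{jbk}=-1$. All the coefficients $\theta$ have modulus at most $t\le r$. Whether or not $j=k$, (V.1) therefore gives
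$$|P_{jb}-\delta_{jk}|\le\frac{g_k}{3r}\quad\text{on }E_k.$$
It follows that on $E_k$, for $k\in\mathcal J$,
$$\sum_{j\in\mathcal J}(1-\gamma_j)|P_{jb}|^2\le(1-\gamma_k)+\frac{2g_k}{3r}+r\Big(\frac{g_k}{3r}\Big)^2\le1-\gamma_k+g_k=1-T.$$
Multiplication by $|\Lambda|^2$ gives (III.7).

It remains to count. Constraints (III.4) and (III.5) use a bounded number of LMIs, of total size $O(n+p)$. In a family, $r\le p\le\kappa$ gives $\tau\le36n\ell+8\log_2\kappa$. Since $r\ell\le1/20$, the degree in (III.7) is at most
$$N=n-1+2\tau r\le5n+16r\log_2\kappa.$$
There are at most $2p$ arcs and $p$ channels, so each instance of (III.7) has size at most $2N+3p$. A family has $O(\log p)$ instances, and there are at most $512H=O(\log\kappa)$ families. This proves the general bound.

For equal widths, $H=O(\log p)$. Also $r\le2^h$ at level $h$, so the sum of $r$ over all families is $O(p)$. This proves the second bound. ∎

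The error in (V.1) must vanish wherever $T$ touches the mask, and to at least the same order. Uniform approximation of the indicator functions of the groups would not suffice. The denominator must also be independent of $T$.

**Proposition V.2.** *Let $T$ be a real trigonometric polynomial of degree less than $n$ with $0\le T\le\mu$. For each family there are rational functions $S_j$ satisfying (V.1), such that each $\Lambda S_j$ is causal of degree at most $2\tau r$.*

*Proof of Proposition V.2.* We count the zeros of the slack near each group, collect them in one rational function, and interpolate at them.

*Step 1: zeros of the slack.* Regard $g_j=\gamma_j-T$ as a Laurent polynomial. It has modulus at most 1 on the unit circle. By the maximum principle, $|g_j(z)|\le\max(|z|,|z|^{-1})^n$. In the coordinate $u=u_j(z)$, it is therefore analytic on $|u|\le4$ and bounded there by $C=e^{8n\ell}$. By (III.3), its value at $u=0$ is at least $1/\kappa$. The choice of $\nu$ gives $C\kappa\le2^\nu$. By Jensen's formula, $g_j$ has at most $\nu$ zeros in $|u|<2$, counted with multiplicity.

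Let $\Theta(u)$ be the product of $2(u-\rho)/(4-\bar\rho u)$ over these zeros $\rho$. It has modulus 1 on $|u|=2$. Hence $\log(C|\Theta/g_j|)$ is nonnegative and harmonic in $|u|<2$, and it is at most $\nu\log2$ at the origin. Harnack's inequality bounds it by $3\nu\log2$ on $|u|\le1$. Thus $|\Theta|\le8^\nu|g_j|$ there. For $|u|\le1$ and $|\rho|<2$, we also have
$$|u^2-\rho^2|\le3|u-\rho|\le9\left|\frac{2(u-\rho)}{4-\bar\rho u}\right|.$$
List the zeros as $\rho_{j1},\rho_{j2},\dots$, and pad the list with the value 0 to length $\tau$. The added factors $u_j^2$ have modulus at most 1 on $E_j$, so
$$\prod_{l=1}^\tau|u_j^2-\rho_{jl}^2|\le72^\nu g_j\quad\text{on }E_j.\tag{V.2}$$

*Step 2: a function that is small on all the groups.* Define
$$A(z)=\prod_{k=0}^{r-1}\prod_{l=1}^\tau\frac{u_k(z)^2-\rho_{kl}^2}{u_k(z)^2-64}.$$
Suppose that $|u_j(z)|\le4$. Going around the circle from $z_j$ in either direction, through at most a half turn, the $m$th point $z_k$ is at distance at least $(2/\pi)200m\ell\ge127m\ell$. For this point $|u_k(z)|\ge123m$, and hence
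$$\left|\frac{u_k^2-\rho_{kl}^2}{u_k^2-64}-1\right|\le\frac{68}{15000\,m^2}.$$
For fixed $l$, these bounds sum to less than $0.015$ over $k\ne j$. The product of all factors with $k\ne j$ therefore has modulus between $0.98^\tau$ and $1.02^\tau$.

Now consider the factors with $k=j$. On $E_j$, their denominators have modulus at least 63. On the circle $\Gamma_j=\{|u_j|=4\}$, each factor has modulus at least $12/80$. Together with (V.2), this yields
$$|A|\le72^\nu\,60^{-\tau}g_j\ \text{ on }E_j,\qquad|A|\ge7^{-\tau}\ \text{ on }\Gamma_j.\tag{V.3}$$

*Step 3: interpolation.* Let $\Pi_j$ be the sum of the principal parts of $1/A$ at its poles inside $\Gamma_j$. Put $S_j=A\Pi_j$. The function $\Lambda A$ is a polynomial of degree $2\tau r$, and the denominator of $\Pi_j$ divides it. Since $\Pi_j$ vanishes at infinity, $\Lambda S_j$ is a polynomial of degree less than $2\tau r$.

The group $E_j$ lies inside $\Gamma_j$, and the other groups lie outside. By the residue theorem,
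$$S_j(z)-\delta_{jk}=\frac{A(z)}{2\pi i}\oint_{\Gamma_j}\frac{d\zeta}{A(\zeta)(z-\zeta)},\qquad z\in E_k,$$
where the identity extends to the zeros of $A$ by continuity. The contour has radius $4\ell$, and its distance from every group of the family is at least $3\ell$. By (V.3), on $E_k$,
$$|S_j-\delta_{jk}|\le\frac43\,72^\nu\,8^{-\tau}g_k=\frac43\Big(\frac{72}{512}\Big)^\nu8^{-t}g_k\le\frac{g_k}{3r^3}.$$
The last inequality uses $\nu\ge1$ and $2^t\ge r$. ∎

The same construction applies to the two-sided piecewise constant masks of filter design [4].

**Corollary V.3.** *Let $\mu_-$ and $\mu_+$ take values in $[0,1]$ and be constant on each of $p$ subbands of width at least $1/\kappa$. Suppose that distinct values of either mask differ by at least $1/\kappa$. The set of real trigonometric polynomials $T$ of degree less than $n$ with $\mu_-\le T\le\mu_+$ has a semidefinite representation of size $O((n+p\log\kappa)\log\kappa\log p)$.*

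*Proof of Corollary V.3.* For $T\ge0$, the proof of Theorem V.1 shows that (III.5)–(III.7) are solvable exactly when $T\le\mu$. That argument allows the mask to take the value 0. Apply it to $T$ with the mask $\mu_+$, and to $1-T$ with the mask $1-\mu_-$. Nonnegativity of $T$ and $1-T$ costs two more LMIs of order $n$. ∎

**Theorem V.4.** *If the weights are not all equal, every semidefinite representation of $\mathcal Q_w$ has size at least $2n$. The same bound holds for every block prior. For every even $p$, there is a probabilistic prior with $\kappa\le2p$ that also requires size at least $(p/2)^{1/4}$.*

*Proof of Theorem V.4.* Each proper face of an affine section of the positive semidefinite cone is obtained by restricting the range of the matrix to a proper subspace [17]. The preimage of a face under an affine map is a face. Hence passing to a nonempty proper face of a compact convex set lowers its minimum size by at least one. A compact set with more than one point needs size at least 2. A chain of $k\ge2$ nonempty faces, beginning with the set itself, therefore forces size at least $k$.

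Let $E$ be the union of the subbands of least weight $w_{\min}$. For a block prior, take $E=\mathcal B$ and $w_{\min}=1$. Maximizing $\operatorname{Re}x[0]$ over the unit ball of the norm exposes the proper face
$$\mathcal F=\operatorname{conv}\{a(f)/w_{\min}:f\in E\}.$$
The affine functions on $\mathcal F$ correspond to real trigonometric polynomials of degree less than $n$. Take the polar of $\mathcal F$ in its affine hull, about the mean of these atoms over $E$. It is affinely equivalent to the set $\mathcal P$ of such polynomials that are nonnegative on $E$ and have mean 1 there.

Let $f_0$ be a boundary point of $E$. For $0\le k\le2n-2$, let $\mathcal P_k$ consist of the members of $\mathcal P$ that vanish to order at least $k$ at $f_0$. The $k$th derivative at $f_0$ has one weak sign on $\mathcal P_k$, so $\mathcal P_{k+1}$ is a face of $\mathcal P_k$.

Let $D_0$ be a trigonometric polynomial of degree one that is negative exactly on the gap of $E$ adjacent to $f_0$. The polynomials
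$$\sin^{2j}\pi(f-f_0)\quad(0\le j\le n-1),\qquad D_0(f)\sin^{2j}\pi(f-f_0)\quad(0\le j\le n-2)$$
are nonnegative on $E$ and realize every order of vanishing from $0$ to $2n-2$. The $2n-1$ faces $\mathcal P_k$ are thus nonempty and distinct. So $\mathcal P$ and $\mathcal F$ need size at least $2n-1$. The unit ball and its polar then need size at least $2n$.

For the last claim, let the weights alternate between $1/2$ and $1$. Choose nearly equispaced edges $e_1,\dots,e_p$ such that the numbers $\cos2\pi e_k$ are algebraically independent over $\mathbb Q$. A representation of $\mathcal K_w$ of size $\sigma\ge2n\ge4$ is specified by at most $(\sigma^2+2n)(\sigma^2+1)\le2\sigma^4$ real numbers.

The set $\{e^{i2\pi f}:f\in E\}$ consists of the ratios $x[1]/x[0]$ over the extreme points of $\mathcal F$. It is therefore defined by a first-order formula in those real numbers. By quantifier elimination, the coordinates of its finitely many endpoints are algebraic over the field that those numbers generate. Hence $p\le2\sigma^4$. ∎

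For a nonconstant prior with $p\le n$ and $\kappa\le n^{O(1)}$, the minimum size of an exact program thus lies between $2n$ and $O(n\log^3n)$. For equal bins, the upper bound is $O(n\log^2n)$. For a block prior, the minimum lies between $2n$ and $2n+p-1$, so the program of [3] is exactly optimal for a single block.

These results concern the size of the representation. The constants in Theorem V.1 are large, and (III.6) contributes many linear equations, so we make no claim about running time. We do not know whether the logarithmic factors or the dependence on $\kappa$ can be removed. For $p$ much larger than $n$, a polynomial gap remains between the upper and lower bounds.

## References

[1] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[2] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

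[3] K. V. Mishra, M. Cho, A. Kruger, and W. Xu, "Spectral super-resolution with prior knowledge," arXiv:1409.1673, 2014.

[4] T. N. Davidson, Z.-Q. Luo, and J. F. Sturm, "Linear matrix inequality formulation of spectral mask constraints with applications to FIR filter design," *IEEE Trans. Signal Process.*, vol. 50, 2002.

[5] B. Dumitrescu, *Positive Trigonometric Polynomials and Signal Processing Applications*. Springer, 2007.

[6] Z. Yang and L. Xie, "Frequency-selective Vandermonde decomposition of Toeplitz matrices with applications," arXiv:1605.02431, 2016.

[7] J. Nie and L. Zhang, "Polynomial optimization over unions of sets," arXiv:2404.17717, 2024.

[8] G. Pipeleers, T. Iwasaki, and S. Hara, "Generalizing the KYP lemma to multiple frequency intervals," *SIAM J. Control Optim.*, vol. 52, 2014.

[9] A. Zalar, "Matrix Fejér–Riesz theorem with gaps," arXiv:1503.06034, 2015.

[10] A. Jindal and A. Zalar, "Operator Fejér–Riesz theorems with gaps and degree bounds," arXiv:2611.02967, 2026.

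[11] Z. Yang and L. Xie, "Exact joint sparse frequency recovery via optimization methods," arXiv:1405.6585, 2014.

[12] J. P. Vielma and G. L. Nemhauser, "Modeling disjunctive constraints with a logarithmic number of binary variables and constraints," *Math. Program.*, vol. 128, 2011.

[13] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*. American Mathematical Society, 1935.

[14] H. Fawzi, J. Gouveia, P. A. Parrilo, J. Saunderson, and R. R. Thomas, "Lifting for simplicity: Concise descriptions of convex sets," *SIAM Rev.*, vol. 64, 2022.

[15] J. Gouveia, R. Z. Robinson, and R. R. Thomas, "Worst-case results for positive semidefinite rank," *Math. Program.*, vol. 153, 2015.

[16] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, 2013.

[17] M. Ramana and A. J. Goldman, "Some geometric results in semidefinite programming," *J. Global Optim.*, vol. 7, 1995.
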